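\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}

\title{Long-Horizon Bias--Variance Expansions for\\ Neural Actor-Critic Algorithms}
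\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online actor-critic algorithm on a finite Markov decision process, with two shallow networks of width $N$ normalized by $N^{-\beta}$, $\beta\in(1/2,1)$. Georgoudios, Sirignano and Spiliopoulos expanded the network outputs over $O(N)$ training steps, with a remainder $o(N^{1/2-\beta})$ in the sense of weak convergence. For the same algorithm, with a smooth activation and positive definite limit kernels, we prove an expansion that holds with high probability simultaneously over $N^{4-2\beta}$ steps and has remainder $N^{-1/2}$, both up to logarithmic factors. If the critic's learning rate decays as a suitable power of time, the expansion lasts for $\exp(N^c)$ steps. Nothing is assumed about the policy that training approaches. We also show that the exponent $1/2$ is optimal for every nontrivial decision process, and that the horizon $\exp(N^c)$ is optimal up to the value of $c$.
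\end{abstract}

\section{Introduction}

Actor-critic methods \cite{KT} are a standard way of combining reinforcement learning with neural networks. One network, the actor, represents a policy. A second network, the critic, estimates the value of that policy and tells the actor in which direction to move. Both start from random parameters and learn from random data, so the learned policy is a statistical estimator, with a bias and a variance.

We consider the online algorithm with the shallow networks
\[
P(x,a)=\frac1{N^\beta}\sum_{i=1}^N B^i\sigma(U^i\cdot(x,a)),\qquad
Q(x,a)=\frac1{N^\beta}\sum_{i=1}^N C^i\sigma(W^i\cdot(x,a)),
\]
where $\beta\in(1/2,1)$. Let $Z^N_t$ be the pair $(P,Q)$ after $\lfloor Nt\rfloor$ updates. The main theorem of Georgoudios, Sirignano and Spiliopoulos \cite[Theorem 3.1]{GSS} expands $Z^N_t$ into deterministic terms of orders $N^{j(\beta-1)}$, followed by one Gaussian term of order $N^{1/2-\beta}$. It concerns a fixed interval $[0,T]$, and the last term is identified as a weak limit, without a rate.

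A fixed interval covers very little learning. The actor's rate is $1/(1+t)$, so its effective training time is only $\log(1+t)$. We have two aims: to let $T$ grow quickly with $N$, and to carry the expansion as far as the sampling noise permits.

Our main result is Theorem \ref{thm:main}. With $G^N=N^{\beta-1/2}Z^N_0$, which is asymptotically Gaussian, and with $m,m'$ large enough, it gives
\begin{equation}\label{eq:intro}
Z^N_t=\sum_{j=0}^m N^{j(\beta-1)}Z^{(j)}_t+\sum_{l=1}^{m'}N^{l(\frac12-\beta)}\Phi^{(l)}_t(G^N)+O\big(N^{-1/2}\log^C(NT)\big)
\end{equation}
for all $t\le T$ at once, with high probability. The vectors $Z^{(j)}_t$ and the homogeneous polynomials $\Phi^{(l)}_t$ are deterministic, independent of $N$ and $\beta$, and bounded by a power of $\log t$. With the learning rates of \cite{GSS} one may take $T=N^{3-2\beta}/\log^CN$. With a decaying critic rate one may take $T=\exp(N^c)$. No product of the two small parameters appears in \eqref{eq:intro}: above the order $N^{-1/2}$, the motion of the hidden units and the random initial output contribute additively. Theorem \ref{thm:sharp} gives the matching limitations.

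The closest work is \cite{GSS}. It builds on the limit equations derived for $\beta=1/2$ in \cite{LSW} and for tabular models in \cite{WS}, and on the expansions for regression in \cite{YS1,YS2}. In \cite{GSS,LSW,WS} the limit $N\to\infty$ is taken before $t\to\infty$. For regression by gradient flow, the neural tangent hierarchy of \cite{HY} is valid up to times polynomial in the width, and we borrow from it the idea of truncating a hierarchy of kernels. The number $N^{\beta-1}$ plays the role of the inverse scale parameter of lazy training \cite{COB}. Lazy temporal difference learning for a fixed policy is analyzed in \cite{AL}. Finite-time results such as \cite{WCYW,PB} bound an optimality gap or the distance to an equilibrium, and do not give an expansion of the trajectory.

Three difficulties are specific to long horizons. The first is that the actor dynamics is not contracting, and Gr\"onwall's inequality loses a power of $T$ even in the actor's effective time. We use two inequalities for softmax policies, adapted from Mei et al.\ \cite{Mei20,Mei21}. The Hessian of the reward is bounded by its gradient. The gradient also bounds the distance from the reward to the finite set of rewards of deterministic policies. It follows that the limit actor travels a distance $O(\log\log t)$, and that perturbations grow by at most a power of $\log t$. This holds whether or not training reaches an optimal policy.

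The second difficulty is that the error in the critic's kernel accumulates with time. We use a weighted norm in which this growth is offset by the decay of the Bellman error.

The third is that temporal difference noise never dies out, and could move the hidden units far from where they started. A summation by parts shows that its first-order effect telescopes. What remains is a second-order drift, of the kind studied for stochastic gradient descent in \cite{LWA}, and our bound on it gives the horizon $N^{3-2\beta}$.

Section \ref{sec:model} describes the algorithm and Section \ref{sec:main} states the results. Section \ref{sec:limit} treats the limit equations and Section \ref{sec:higher} the higher order terms. Theorem \ref{thm:main} is proved in Section \ref{sec:conv} and Theorem \ref{thm:sharp} in Section \ref{sec:sharp}. The appendix contains the averaging estimate for the sampling chains.

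\section{The Model and Assumptions}\label{sec:model}

The decision process has finite state and action spaces $\cX\subset\R^{d_x}$ and $\cA\subset\R^{d_a}$. We write $\xi=(x,a)\in\Xi=\cX\times\cA$, and $e_\xi$ for the basis vectors of $\R^\Xi$. The reward is $r:\Xi\to[-1,1]$, the transition probabilities are $p(x'|\xi)$, the initial law is $\rho_0$, and the discount factor is $\gamma\in(0,1)$. The state marginal of $\rho_0$ is also denoted by $\rho_0$.

A policy $f$ defines two transition matrices on $\Xi$ and a state-action value function:
\begin{gather*}
\PP^f(\xi,(x',a'))=p(x'|\xi)f(x',a'),\qquad
\Pi^f(\xi,(x',a'))=\big(\gamma p(x'|\xi)+(1-\gamma)\rho_0(x')\big)f(x',a'),\\
V^f=(I-\gamma\PP^f)^{-1}r .
\end{gather*}

\begin{assumption}\label{as:erg}
For the uniform policy $\mathsf u$, the matrix $\PP^{\mathsf u}$ is irreducible and aperiodic.
\end{assumption}

For a positive policy $f$, the matrices $\PP^f$ and $\Pi^f$ then have unique stationary laws $\pi^f$ and $\tilde\pi^f$.

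A hidden unit with parameters $(\mathsf c,w)$ has output $\phi_\xi(\mathsf c,w)=\mathsf c\,\sigma(w\cdot\xi)$. Let $X$ be the matrix with columns $\nabla\phi_\xi$, and define
\[
B=X^\top X,\qquad \cC_\xi F=\nabla\phi_\xi\cdot\nabla F .
\]
The operator $\cC_\xi$ acts entrywise on matrices. After $k$ updates the actor's units are $\theta^i_k$ and the critic's units are $\omega^i_k$, with empirical measures $\mu^N_k$ and $v^N_k$. The outputs are
\[
P_k(\xi)=N^{-\beta}\sum_{i=1}^N\phi_\xi(\theta^i_k),\qquad Q_k(\xi)=N^{-\beta}\sum_{i=1}^N\phi_\xi(\omega^i_k),\qquad Z_k=(P_k,Q_k).
\]

\begin{assumption}\label{as:init}
The units $\theta^i_0\sim\mu_0$ and $\omega^i_0\sim v_0$ are independent. Under both laws, $\mathsf c$ is bounded, centered and independent of $w$. For an integer $m\ge1$, the activation $\sigma$ belongs to $C_b^{m+2}(\R)$.
\end{assumption}

\begin{assumption}\label{as:pd}
The matrices $K=\langle B,\mu_0\rangle$ and $A=\langle B,v_0\rangle$ are positive definite.
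\end{assumption}

Positive definiteness is also used in the large-time analysis of \cite{GSS,LSW}; see \cite{LSW} for sufficient conditions.

Fix $\alpha_0>0$ and $\kappa\in[0,1)$. The critic, actor and exploration rates are
\[
\alpha_t=\frac{\alpha_0}{(1+t)^{\kappa}},\qquad \zeta_t=\frac1{1+t},\qquad \eta_t=\frac1{1+\log^2(1+t)} .
\]
Put $h=1/N$ and $t_k=kh$. In subscripts, $s,t$ denote times and $k,n$ denote steps, so that $\alpha_k$ means $\alpha_{t_k}$. Let $f(P)$ be the softmax of $P$ in the action variable, and set
\[
g(t,P)=(1-\eta_t)f(P)+\eta_t\mathsf u,\qquad f_k=f(P_k),\qquad g_k=g(t_k,P_k).
\]
Two chains start from $\rho_0$, independently of the networks. Given the past, we draw $\xi_{k+1}\sim\PP^{g_k}(\xi_k,\cdot)$ and $\tilde\xi_{k+1}\sim\Pi^{g_k}(\tilde\xi_k,\cdot)$, and update
\begin{equation}\label{eq:alg}
\begin{aligned}
\theta^i_{k+1}&=\theta^i_k+N^{\beta-2}\zeta_kX(\theta^i_k)H^P_k,&
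H^P_k&=Q_k(\tilde\xi_k)\Big(e_{\tilde\xi_k}-\sum_a f_k(\tilde x_k,a)e_{(\tilde x_k,a)}\Big),\\
\omega^i_{k+1}&=\omega^i_k+N^{\beta-2}\alpha_kX(\omega^i_k)H^Q_k,&
H^Q_k&=\big(r(\xi_k)+\gamma Q_k(\xi_{k+1})-Q_k(\xi_k)\big)e_{\xi_k}.
\end{aligned}
\end{equation}
For $\kappa=0$ this is exactly the algorithm of \cite{GSS}.

We write $Z^N_t=(P^N_t,Q^N_t)=Z_{\lfloor Nt\rfloor}$, $f^N_t=f(P^N_t)$ and $G^N=N^{\beta-1/2}Z^N_0$. The vector $G^N$ is a normalized sum of $N$ bounded, centered, i.i.d.\ vectors, so it converges in law to a Gaussian vector with the same covariance. Finally, let
\[
\ell_t=2+\log(1+t),\qquad \chi_t=(1+t)^{\kappa-1}.
\]
Then $\dot\ell_t=\zeta_t$, $\alpha_t\chi_t=\alpha_0\zeta_t$, $\ell_t^{-2}\le\eta_t\le5\ell_t^{-2}$ and $|\dot\eta_t|\le\zeta_t$.

Constants $c,C>0$ may change from line to line. Unless stated otherwise they do not depend on $N$, $\beta$, $t$ or $T$. Since $\ell_t\ge2$, a constant factor can be absorbed into $\ell_t^C$.

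\section{Main Results}\label{sec:main}

The coefficients in the next theorem are defined in Section \ref{sec:terms}. Each $Z^{(j)}_t$ is a deterministic vector and each $\Phi^{(l)}_t$ is a deterministic homogeneous polynomial map of degree $l$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:erg}--\ref{as:pd} hold and let $m'\ge1$. There is a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] For all $t\ge0$, $j\le m$ and $l\le m'$, we have $|Z^{(j)}_t|+\sup_{|z|\le1}|\Phi^{(l)}_t(z)|\le\ell_t^C$.
\item[(ii)] Let $\beta\in(1/2,1)$, let $N,T$ be positive integers, and put $L=\ell_T+\log N$. Suppose that
\begin{equation}\label{eq:horizon}
N^{\beta-1}+N^{\frac12-\beta}+N^{2\beta-3}\int_0^T\alpha_t^2\,dt\le L^{-C}.
\end{equation}
Then, with probability at least $1-e^{-L^2}$,
\begin{multline}\label{eq:main}
\sup_{t\le T}\Big|Z^N_t-\sum_{j=0}^mN^{j(\beta-1)}Z^{(j)}_t-\sum_{l=1}^{m'}N^{l(\frac12-\beta)}\Phi^{(l)}_t(G^N)\Big|\\
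\le L^C\Big(N^{-\frac12}+N^{(m+1)(\beta-1)}+N^{(m'+1)(\frac12-\beta)}\Big),
\end{multline}
and the critic satisfies
\begin{equation}\label{eq:bellman}
|Q_k-V^{g_k}|\le L^C\Big(\chi_k+\sqrt{\alpha_k/N}\Big)\qquad\text{for all }k\le NT.
\end{equation}
\item[(iii)] Statement (i) and the bound \eqref{eq:main} also hold for the policy $f^N_t$, on the same event, with coefficients $f^{(j)}_t$ and $\varphi^{(l)}_t$.
\end{enumerate}
\end{theorem}

Keeping only the first random term gives an expansion of the form considered in \cite{GSS}.

\begin{corollary}\label{cor}
Fix $n\ge1$ and $\beta\in\big(\frac{2n-1}{2n},\frac{2n+1}{2n+2}\big)$, and let the assumptions hold with $m=\max\{1,n-1\}$. There are $c,C>0$, with $c$ depending on $\beta$, for which the following is true. Let
\[
T_N=\big\lfloor N^{3-2\beta}/\log^CN\big\rfloor\ \text{ if }\kappa=0,\qquad T_N=\lfloor\exp(N^c)\rfloor\ \text{ if }\kappa\in[\tfrac12,1).
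\]
For large $N$, with probability at least $1-N^{-\log N}$,
\[
\sup_{t\le T_N}\Big|Z^N_t-\sum_{j=0}^{n-1}N^{j(\beta-1)}Z^{(j)}_t-N^{\frac12-\beta}\Phi^{(1)}_t(G^N)\Big|\le N^{\frac12-\beta-c}.
\]
Moreover, uniformly in $t\le T_N$,
\[
\mathbb E f^N_t=\sum_{j=0}^{n-1}N^{j(\beta-1)}f^{(j)}_t+o(N^{\frac12-\beta}),\qquad
\operatorname{Cov}(f^N_t)=N^{1-2\beta}\big(\Sigma_t+o(1)\big),
\]
where $\Sigma_t=\operatorname{Cov}(\varphi^{(1)}_t(G^N))$ does not depend on $N$.
\end{corollary}

\begin{theorem}\label{thm:sharp}
Fix $\beta\in(1/2,1)$.
\begin{enumerate}
\item[(a)] Let Assumptions \ref{as:erg}--\ref{as:pd} hold, with $|\cA|\ge2$ and $r\not\equiv0$. There is $c>0$ such that, for all large $N$ and every sequence $(\hat Z_k)$ that is a function of the initial network parameters,
\[
\Pr\Big(\max_{k\le N}|Z_k-\hat Z_k|\ge cN^{-1/2}\Big)\ge c .
\]
\item[(b)] There is an example, satisfying the assumptions for every $m$, in which the linear map $\varphi^{(1)}_t$ has norm at least $c\,\ell_t^{1/3}$ for large $t$. If $N^{3/2-3\beta}\log T_N\to\infty$ in this example, then for all $m,m'\ge1$ the error of the policy expansion at time $T_N$ tends to infinity in probability.
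\end{enumerate}
\end{theorem}

Thus no expansion in terms of the initialization improves the exponent $1/2$ in \eqref{eq:main}, and powers of $\log t$ cannot be avoided in (i). For $\kappa\ge1/2$, the horizon $\exp(N^c)$ is optimal up to the value of $c$. We do not claim that the horizon $N^{3-2\beta}$ is optimal for $\kappa=0$.

\subsection{The terms of the expansion}\label{sec:terms}

With $f=f(P)$ and $g=g(t,P)$, define a vector $V(t,P)$ and matrices $M(t,P)$, $S(t,P)$ by
\begin{gather*}
V=V^g,\qquad M=\diag(\pi^g)(I-\gamma\PP^g),\\
(SQ)(x,a)=\tilde\pi^g(x,a)Q(x,a)-f(x,a)\sum_b\tilde\pi^g(x,b)Q(x,b).
\end{gather*}
For frozen networks, the stationary means of $H^P$ and $H^Q$ are $SQ$ and $-M(Q-V)$. We therefore set $u=(u^P,u^Q)$, where
\[
u^P(t,Z)=\zeta_tSQ,\qquad u^Q(t,Z)=-\alpha_tM(Q-V).
\]
For a measure $v$ and a path $y$ in $\R^\Xi$, define the truncated kernel
\begin{equation}\label{eq:kernel}
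\mathsf K^\eps_t[v,y]=\sum_{j=0}^m\eps^j\sum_{\xi_1,\dots,\xi_j}\langle\cC_{\xi_1}\cdots\cC_{\xi_j}B,v\rangle\int_{0<s_1<\dots<s_j<t}y_{s_1}(\xi_1)\cdots y_{s_j}(\xi_j)\,ds ,
\end{equation}
whose term $j=0$ is $\langle B,v\rangle$. Let $\bar Z_t(\eps,z)=(\bar P_t,\bar Q_t)$ solve
\begin{equation}\label{eq:ref}
\dot{\bar P}_t=\mathsf K^\eps_t[\mu_0,\bar u^P]\,\bar u^P_t,\qquad
\dot{\bar Q}_t=\mathsf K^\eps_t[v_0,\bar u^Q]\,\bar u^Q_t,\qquad
\bar u_t=u(t,\bar Z_t),\qquad \bar Z_0=z .
\end{equation}
Once the iterated integrals are added to the unknowns, this is a finite system of ODEs, analytic in the state and in $\eps$. The coefficients are defined by the Taylor series
\[
\bar Z_t(\eps,0)=\sum_{j\ge0}\eps^jZ^{(j)}_t,\qquad \bar Z_t(0,z)=Z^{(0)}_t+\sum_{l\ge1}\Phi^{(l)}_t(z).
\]
The same two series for $f(\bar P_t)$ define $f^{(j)}_t$ and $\varphi^{(l)}_t$. Increasing $m$ does not change the coefficients with $j\le m$.

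With $\mathbf K=\diag(K,A)$ and $\mathbf D_t=\partial_Zu(t,Z^{(0)}_t)$, the first equations are
\begin{equation}\label{eq:first}
\dot Z^{(0)}=\mathbf Ku(t,Z^{(0)}),\qquad
\dot\Phi^{(1)}=\mathbf K\mathbf D_t\Phi^{(1)},\qquad
\dot Z^{(1)}=\mathbf K\mathbf D_tZ^{(1)}+\mathbf K^{(1)}_tu(t,Z^{(0)}).
\end{equation}
Here $Z^{(0)}_0=Z^{(1)}_0=0$ and $\Phi^{(1)}_0=I$, and the two blocks of $\mathbf K^{(1)}_t$ are the coefficients of $\eps$ in \eqref{eq:kernel} along $Z^{(0)}$. The first equation is the limit equation of \cite{GSS}. Every later coefficient solves a linear ODE with matrix $\mathbf K\mathbf D_t$, forced by coefficients of lower order.

\begin{remark}[Comparison with \cite{GSS}]
On a fixed interval Assumption \ref{as:pd} is not needed; see Remark \ref{rem:fixed}. The condition $\sigma\in C_b^3$ of \cite{GSS} is our case $m=1$, which covers Corollary \ref{cor} for $\beta<5/6$. For larger $m$ we ask for more derivatives; the definition of $Z^{(m)}$ already involves $m+1$ of them.

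Apart from some signs, our coefficients differ from those displayed in \cite[Section 3.3]{GSS} in two ways. Our $f^{(j)}$ depends on all of $P^{(1)},\dots,P^{(j)}$, and not on $P^{(1)}$ alone. Our random term retains, for every $\beta$, the response of the policy and of the stationary laws to the actor's fluctuation. The proofs below do not use the results of \cite{GSS}.
\end{remark}

\begin{remark}[Choice of $\beta$]
The function $\cC_\xi B$ is an odd polynomial in $\mathsf c$ of degree at most three. If $\mathsf c$ has vanishing third moment under both initial laws, then $\mathbf K^{(1)}=0$ and $Z^{(1)}=0$. Since $|G^N|\le CL$ on the event constructed in Section \ref{sec:conv}, Theorem \ref{thm:main} gives
\[
\sup_{t\le T}|Z^N_t-Z^{(0)}_t|\le L^C\big(N^{2\beta-2}+N^{1/2-\beta}\big).
\]
At $\beta=5/6$ the power is $N^{-1/3}$. At the value $\beta=3/4$, which balances the exponents in \cite{GSS}, the initial output alone is of order $N^{-1/4}$.
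\end{remark}

\section{Large Time Behavior of the Limit Equations}\label{sec:limit}

\subsection{Analysis of the Stationary Measures and of the Reward}

For a policy $f$, let $p^f(x,x')=\sum_af(x,a)p(x'|x,a)$, $\Lambda^f=(I-\gamma p^f)^{-1}$ and $\nu^f=(1-\gamma)\rho_0\Lambda^f$. Substitution shows that $\tilde\pi^f(x,a)=\nu^f(x)f(x,a)$. Let $\upsilon$ be the uniform law on $\Xi$, written as a row, and put
\[
R(t,P)=(I-\PP^g+\mathbf 1\upsilon)^{-1},\qquad \tilde R(t,P)=(I-\Pi^g+\mathbf 1\upsilon)^{-1}.
\]

\begin{lemma}\label{lem:reg}
\begin{enumerate}
\item[(a)] The functions $f$, $V$, $S$, $\zeta_t^{-1}\partial_tV$ and $\zeta_t^{-1}\partial_tS$ extend holomorphically to $\{|\operatorname{Im}P|<c\}$. There they and their $P$-derivatives of each order are bounded uniformly in $t$.
\item[(b)] The matrices $R,\tilde R,M$, and their time derivatives divided by $\zeta_t$, extend holomorphically to $\{|\operatorname{Im}P|<\ell_t^{-C}\}$. There they and their first two $P$-derivatives are bounded by $\ell_t^C$. For real $P$, $(I-\PP^g)R=I-\mathbf 1\pi^g$ and $(I-\Pi^g)\tilde R=I-\mathbf 1\tilde\pi^g$.
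\item[(c)] For real $P$ and $e\in\R^\Xi$, we have $e^\top Me\ge\ell_t^{-C}|e|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $|\operatorname{Im}P|<1$, then $|\sum_be^{P(x,b)}|\ge\cos(1)\sum_be^{\operatorname{Re}P(x,b)}$. Hence $f$ is holomorphic and bounded there, and $|f(P)-f(\operatorname{Re}P)|\le C|\operatorname{Im}P|$ on a smaller strip. Both $V$ and $S$ are rational functions of $(\eta,f)$ without poles on the compact set $[0,1]\times\{\text{policies}\}$. The claim follows from Cauchy's estimates and $|\dot\eta|\le\zeta$.

(b) Choose $n_0$ with $(\PP^{\mathsf u})^{n_0}>0$ entrywise. Since $\PP^g\ge\eta_t\PP^{\mathsf u}$, every entry of $(\PP^g)^{n_0}$ is at least $\ell_t^{-C}$. So $\pi^g\ge\ell_t^{-C}$, and by Doeblin's contraction $\mathcal D=\sum_{j\ge0}((\PP^g)^j-\mathbf 1\pi^g)$ has norm at most $\ell_t^C$. Multiplication verifies that
\[
R=(I-\mathbf 1\upsilon)\mathcal D+\mathbf 1\pi^g,\qquad \pi^g=\upsilon R,\qquad (I-\PP^g)R=I-\mathbf 1\pi^g .
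\]
A Neumann series extends $R$ to the strip. Cauchy's estimates and $\partial_tR=R(\partial_t\PP^g)R$ bound its derivatives, and hence those of $M$. The same argument applies to $\Pi^g\ge\gamma\PP^g$.

(c) This is the standard bound of \cite{TV}. The operator $\PP^g$ has norm at most one on $L^2(\pi^g)$, so $e^\top Me\ge(1-\gamma)\sum_\xi\pi^g(\xi)e(\xi)^2$.
\end{proof}

Let $\bar V^f(x)=\sum_af(x,a)V^f(x,a)$ and $\Ad^f(x,a)=V^f(x,a)-\bar V^f(x)$. The normalized reward of $f$ is $(1-\gamma)\sum_x\rho_0(x)\bar V^f(x)$. Denote its value at $f(P)$ by $\cJ(P)$, and the finite set of its values at deterministic policies by $\mathcal V$.

Part (b) of the next lemma is the non-uniform smoothness of \cite{Mei21}. Part (c) is the argument of \cite[Lemma 8]{Mei20}, with the most probable action in place of an optimal one. We give proofs that allow $\rho_0$ to vanish at some states.

\begin{lemma}\label{lem:soft}
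For all real $P$ and all $t\ge0$:
\begin{enumerate}
\item[(a)] $|SV-\nabla\cJ|+|\partial_P(SV)-\nabla^2\cJ|\le C\eta_t$;
\item[(b)] $|\nabla^2\cJ|\le C|\nabla\cJ|$;
\item[(c)] $\operatorname{dist}(\cJ,\mathcal V)\le C|\nabla\cJ|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscript $f$ and write $\partial=\partial/\partial P(y,b)$. Differentiating the Bellman equation gives
\begin{equation}\label{eq:pg}
\partial\bar V(x)=\Lambda(x,y)f(y,b)\Ad(y,b),\qquad \partial\cJ=\nu(y)f(y,b)\Ad(y,b).
\end{equation}
Thus $SV=\nabla\cJ$ when $\eta=0$. Smoothness in $(\eta,f)$ gives (a).

For (b), let $\tau_y$ be the hitting time of $y$ under $p^f$. The strong Markov property gives
\[
\Lambda(x,y)=\mathbb E_x[\gamma^{\tau_y}]\Lambda(y,y),\qquad \Lambda(x,x')\ge\mathbb E_x[\gamma^{\tau_y}]\Lambda(y,x').
\]
So $\Lambda(x,y)\Lambda(y,x')\le\Lambda(x,x')/(1-\gamma)$, and therefore $\nu\Lambda\le C\nu$ entrywise. Since $|\partial f|\le f$ and $\gamma p^f\Lambda\le\Lambda$, we get $|\partial\nu|=|\gamma\nu(\partial p^f)\Lambda|\le C\nu$. Also $\partial V(x,a)=\gamma\sum_{x'}p(x'|x,a)\partial\bar V(x')$, so \eqref{eq:pg} yields
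\[
\nu(x)f(x,a)|\partial\Ad(x,a)|\le2\nu(x)\Lambda(x,y)f(y,b)|\Ad(y,b)|\le C|\partial\cJ| .
\]
Now apply the product rule to $\nu(x)f(x,a)\Ad(x,a)$.

For (c), let $d(x)$ maximize $f(x,\cdot)$, so that $f(x,d(x))\ge1/|\cA|$. If $\nu^d(x)>0$, then $x$ is reached from the support of $\rho_0$ by following $d$ for fewer than $|\cX|$ steps, and so $\nu(x)\ge c$. Hence $\nu^d\le C\nu$. By the performance difference identity \cite{KL}, the normalized reward of $d$ minus $\cJ$ equals $\sum_x\nu^d(x)\Ad(x,d(x))$. By \eqref{eq:pg} its absolute value is at most $C|\nabla\cJ|$.
\end{proof}

\subsection{Critic Convergence and the Length of the Actor Trajectory}

\begin{lemma}\label{lem:scalar}
Let $C_0,C_1\ge0$, $\vartheta\in[0,1]$ and $\lambda_t=\alpha_t\ell_t^{-C_0}$. The solution of
\[
\dot y=(C_1\zeta_t-\lambda_t)y+\alpha_t(1+t)^{-\vartheta},\qquad y_0=1,
\]
satisfies $y_t\le\ell_t^C(1+t)^{-\vartheta}$.
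\end{lemma}

\begin{proof}
Since $\kappa<1$, there is $t_0$ with $(C_1+1)\zeta_t\le\lambda_t/2$ for $t\ge t_0$. The function $\bar y=C_2\ell_t^{C_0}(1+t)^{-\vartheta}$ satisfies $\dot{\bar y}\ge-\zeta\bar y$, so it is a supersolution on $[t_0,\infty)$ when $C_2\ge2$. Choose $C_2$ so that also $\bar y\ge y$ on $[0,t_0]$.
\end{proof}

From now on we use the variables $Y=(P,E)$, where $E=Q-V(t,P)$ is the Bellman error. For any matrices $K',A'$, the system $\dot P=K'u^P$, $\dot Q=A'u^Q$ becomes $\dot Y=\cF(t,Y;K',A')$, with
\begin{equation}\label{eq:F}
\cF^P=\zeta_tK'S(V+E),\qquad \cF^E=-\alpha_tA'ME-\partial_tV-(\partial_PV)\cF^P .
\end{equation}
Put $\|e\|=(e^\top A^{-1}e)^{1/2}$. By Lemma \ref{lem:reg}(c), we can fix $C_0$ so that, with $\lambda_t=\alpha_t\ell_t^{-C_0}$,
\begin{equation}\label{eq:contract}
\dot e=-\alpha_tAMe+\mathsf b\quad\Longrightarrow\quad \frac d{dt}\|e\|\le-\lambda_t\|e\|+\|\mathsf b\| .
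\end{equation}

\begin{proposition}\label{prop:limit}
The solution $Z^{(0)}$ exists for all times. With $\Gamma_t=|\nabla\cJ(P^{(0)}_t)|$,
\[
|E^{(0)}_t|\le\ell_t^C\chi_t,\qquad \int_0^t\zeta_s\Gamma_s\,ds\le C\log\ell_t .
\]
\end{proposition}

\begin{proof}
The vector field has linear growth, so the solution is global. By \eqref{eq:F} and \eqref{eq:contract},
\[
\frac d{dt}\|E^{(0)}\|\le(C\zeta-\lambda)\|E^{(0)}\|+C\zeta .
\]
Lemma \ref{lem:scalar} with $\vartheta=1-\kappa$ gives the first bound. In particular $|E^{(0)}_t|\le C\ell_t^{-2}$.

Use $\ell$ as the time variable and let a prime denote $d/d\ell$. Lemma \ref{lem:soft}(a) gives
\begin{equation}\label{eq:pgflow}
(P^{(0)})'=K\nabla\cJ(P^{(0)})+O(\ell^{-2}).
\end{equation}
Hence $J=\cJ(P^{(0)})$ satisfies $J'\ge c\Gamma^2-3C_1\ell^{-4}$ for some $C_1$. The bounded function $\hat J=J-C_1\ell^{-3}$ has $\hat J'\ge c\Gamma^2$, so it increases to a limit $J_\infty$, and $\int\Gamma^2d\ell<\infty$. Thus $\liminf\Gamma=0$, and $J_\infty\in\mathcal V$ by Lemma \ref{lem:soft}(c).

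For large $\ell$, the point of $\mathcal V$ nearest to $J$ is $J_\infty$. So $y=J_\infty-\hat J\ge0$ satisfies $y\le C\Gamma+C\ell^{-3}$, and then $y'\le-cy^2+C\ell^{-6}$. A large multiple of $1/\ell$ is a supersolution, so $y\le C/\ell$. By Cauchy--Schwarz, for $s\ge2$,
\[
\Big(\int_s^{2s}\Gamma\,d\ell\Big)^2\le s\int_s^{2s}\Gamma^2\,d\ell\le Cs\,y(s)\le C .
\]
Summing over dyadic intervals proves the second bound.
\end{proof}

\section{Analysis of the Higher Order Terms}\label{sec:higher}

For numbers $\Theta>0$ and $0\le\Theta'\le\Theta$, let
\begin{equation}\label{eq:psi}
\psi_t=\Theta\chi_t+\Theta'\sqrt{\alpha_t}.
\end{equation}
We measure errors in $P$ against $\Theta$ and errors in $E$ against $\psi_t$. Note that $\psi_t\le C\Theta$ and $\zeta_t\Theta\le C\alpha_t\psi_t$.

\subsection{Stability of the Limit Trajectory}

Let $\cL_t=\partial_Y\cF(t,Y^{(0)}_t;K,A)$.

\begin{lemma}\label{lem:linear}
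Suppose that $\frac d{dt}(p,e)=\cL_t(p,e)+(\mathsf a,\mathsf b)$ on $[0,T']$, with $|p_0|+|e_0|\le\Theta$, $|\mathsf a_t|\le\zeta_t\Theta$ and $|\mathsf b_t|\le\alpha_t\psi_t$. Then $|p_t|\le\ell_t^C\Theta$ and $|e_t|\le\ell_t^C\psi_t$ on $[0,T']$.
\end{lemma}

\begin{proof}
As $\cL_t$ is real, it suffices to treat real solutions. The two components of $\cL_t(p,e)$ are
\[
\zeta K\big[\partial_P(SV)p+(\partial_PS\,p)E^{(0)}+Se\big],\qquad
-\alpha AMe-\alpha A(\partial_PM\,p)E^{(0)}+O\big(\zeta(|p|+|e|)\big).
\]
Lemmas \ref{lem:reg} and \ref{lem:soft}, Proposition \ref{prop:limit} and \eqref{eq:contract} give
\begin{align}
\frac d{dt}|p|&\le C_1\zeta(\Gamma+\ell^{-2})|p|+C_1\zeta\|e\|+\zeta\Theta,\notag\\
\frac d{dt}\|e\|&\le(C\zeta-\lambda)\|e\|+\ell^C\zeta|p|+C\alpha\psi.\label{eq:lin-e}
\end{align}
Put $\varrho=(C_1+1)\zeta/\lambda$ and $W=|p|+\varrho\|e\|$. Then $\varrho\le\ell^C\chi$ and $\dot\varrho\le C_0\zeta\varrho$. The coefficient of $\|e\|$ in the resulting bound for $\dot W$ is at most $\zeta(C\varrho-1)\le C^2\zeta\varrho^2$. Also $\varrho\alpha\psi\le\ell^C\zeta\Theta$. Therefore
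\[
\dot W\le\zeta\big(C_1\Gamma+C_1\ell^{-2}+\ell^C\chi\big)W+\ell^C\zeta\Theta .
\]
The functions $\zeta\ell^{-2}$ and $\zeta\ell^C\chi$ are integrable on $[0,\infty)$. By Proposition \ref{prop:limit} and Gr\"onwall's inequality, $|p_t|\le W_t\le\ell_t^C\Theta$.

On $[0,t]$, the last two terms of \eqref{eq:lin-e} at time $s$ are now at most $\ell_t^C\alpha_s\psi_s$. Lemma \ref{lem:scalar}, with $\vartheta=1-\kappa$ and with $\vartheta=\kappa/2$, gives the bound on $e$.
\end{proof}

The nonlinear version allows the kernels to vary. The error permitted in the critic's kernel is $\psi_t/\chi_t$, which grows linearly in $t$ when $\kappa=0$ and $\Theta'>0$.

\begin{lemma}\label{lem:compare}
There is a constant $C_*$ such that the following holds for all $T'\le T$, with $\rho=\ell_T^{-C_*}$. Let $Y,\bar Y$ be absolutely continuous, possibly complex, paths on $[0,T']$ with
\[
\dot Y=\cF(t,Y;K_t,A_t)+(\mathsf r^P_t,\mathsf r^E_t),\qquad \dot{\bar Y}=\cF(t,\bar Y;\bar K_t,\bar A_t).
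\]
Put $\hat p_t=\int_0^t\mathsf r^P_s\,ds$ and $\hat e_t=\int_0^t\exp(-\int_s^t\alpha)\,\mathsf r^E_s\,ds$. Assume that on $[0,T']$:
\begin{enumerate}
\item[(a)] each of $|Y-Y^{(0)}|$, $|\bar P-P^{(0)}|$, $|\bar E-E^{(0)}|/\chi$, $|K_t-K|$, $|A_t-A|$ is at most $\rho$;
\item[(b)] $|Y_0-\bar Y_0|\le\Theta$, $|K_t-\bar K_t|\le\Theta$ and $|A_t-\bar A_t|\le\psi_t/\chi_t$;
\item[(c)] $|\hat p_t|\le\Theta$ and $|\hat e_t|\le\psi_t$.
\end{enumerate}
Then $|P_t-\bar P_t|\le\ell_T^C\Theta$ and $|E_t-\bar E_t|\le\ell_T^C\psi_t$ on $[0,T']$.
\end{lemma}

\begin{proof}
For large $C_*$, both paths lie in the domains of Lemma \ref{lem:reg}. The constants below do not depend on $C_*$. Write $(p,e)=Y-\bar Y$ and $D=\sup_{t\le T'}(|p_t|/\Theta+|e_t|/\psi_t)<\infty$. We compare the difference of the two vector fields with $\cL_t(p,e)$.

First replace $(\bar K_t,\bar A_t)$ by $(K_t,A_t)$ at the point $\bar Y$. Since $\bar E$ is bounded and $|\bar E|\le\ell_T^C\chi$, this changes $\cF^P$ by at most $C\zeta\Theta$ and $\cF^E$ by at most $\ell_T^C\alpha\psi$.

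Next, every term of \eqref{eq:F} other than $-\alpha A'ME$ is $\zeta$ times a function with bounded first and second derivatives. By (a), the increment of such a term between $\bar Y$ and $Y$ differs from its linearization at $(Y^{(0)};K,A)$ by at most $C\rho\zeta(|p|+|e|)\le C\rho D\zeta\Theta$. For the remaining term, write
\[
A_tM(t,P)E-A_tM(t,\bar P)\bar E=A_tM(t,P)e+A_t\big(M(t,P)-M(t,\bar P)\big)\bar E .
\]
By (a), this differs from $AMe+A(\partial_PM\,p)E^{(0)}$, evaluated at $P^{(0)}$, by at most $\ell_T^C\rho(|e|+\chi|p|)\le\ell_T^C\rho D\psi$.

Finally, $\frac d{dt}(\hat p,\hat e)=(\mathsf r^P,\mathsf r^E-\alpha\hat e)$. By (c), the components of $\cL_t(\hat p,\hat e)+(0,\alpha\hat e)$ are at most $C\zeta\Theta$ and $\ell_T^C\alpha\psi$. Hence $(p-\hat p,e-\hat e)$ solves the system of Lemma \ref{lem:linear} with
\[
|\mathsf a|\le\ell_T^C(1+\rho D)\zeta\Theta,\qquad |\mathsf b|\le\ell_T^C(1+\rho D)\alpha\psi .
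\]
That lemma gives $D\le\ell_T^C(1+\rho D)$. Taking $C_*\ge C+1$ completes the proof.
\end{proof}

\subsection{Bounds on the Expansion Terms}

Let $\bar Y=(\bar P,\bar E)$ correspond to the solution of \eqref{eq:ref}, and let $\bar K_t,\bar A_t$ be the two kernels in that equation.

\begin{proposition}\label{prop:ref}
There is $C_1$ such that, for every $T\ge0$ and all complex $\eps,z$ with $|\eps|,|z|<\ell_T^{-C_1}$, the solution of \eqref{eq:ref} exists on $[0,T]$, is holomorphic in $(\eps,z)$, and satisfies
\begin{equation}\label{eq:refbound}
|\bar P_t-P^{(0)}_t|+|\bar E_t-E^{(0)}_t|/\chi_t\le\ell_T^C(|\eps|+|z|)\le\rho/2,\qquad |\bar u_t|\le\ell_T^C\zeta_t .
\end{equation}
Theorem \ref{thm:main}(i) holds. For $|\eps|,|z|\le\frac12\ell_T^{-C_1}$ and $t\le T$,
\begin{equation}\label{eq:taylor}
\Big|\bar Z_t(\eps,z)-\sum_{j=0}^m\eps^jZ^{(j)}_t-\sum_{l=1}^{m'}\Phi^{(l)}_t(z)\Big|\le\ell_T^C\big(|\eps||z|+|\eps|^{m+1}+|z|^{m'+1}\big).
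\end{equation}
The last two assertions also hold for $f(\bar P_t)$ and its coefficients.
\end{proposition}

\begin{proof}
Consider the maximal interval in $[0,T]$ on which the left side of \eqref{eq:refbound} is at most $\rho$. There $\bar Q$ is bounded and $|\bar E|\le\ell_T^C\chi$, so $|\bar u|\le\ell_T^C\zeta$. The iterated integrals in \eqref{eq:kernel} are then at most $\ell_T^C$, and
\[
|\bar K_t-K|+|\bar A_t-A|\le\ell_T^C|\eps|\le\rho
\]
if $C_1$ is large. Apply Lemma \ref{lem:compare} to this solution and $Y^{(0)}$, with $\Theta=\ell_T^C(|\eps|+|z|)$ and $\Theta'=0$. For large $C_1$ it gives \eqref{eq:refbound}, so the interval is all of $[0,T]$. Solutions of a holomorphic ODE depend holomorphically on parameters and initial data.

By \eqref{eq:refbound}, $\bar Z_t-Z^{(0)}_t$ and $f(\bar P_t)$ are bounded by $C$. Cauchy's estimates bound their derivatives of any fixed order by $\ell_T^C$ on the domain of half the radius. Taking $T=t$, and using $|Z^{(0)}_t|\le C\ell_t$, gives (i). The bound on the mixed second derivative gives
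\[
|\bar Z_t(\eps,z)-\bar Z_t(\eps,0)-\bar Z_t(0,z)+\bar Z_t(0,0)|\le\ell_T^C|\eps||z| .
\]
Taylor's theorem in $\eps$ and in $z$ separately now yields \eqref{eq:taylor}. The argument for $f(\bar P_t)$ is identical.
\end{proof}

\section{Convergence over Long Training Horizons}\label{sec:conv}

In this section
\[
\eps=N^{\beta-1},\qquad \delta=N^{\frac12-\beta},\qquad \cI_t=h\int_0^t\alpha_s^2\,ds ,
\]
so that $\eps\delta=\sqrt h$. Condition \eqref{eq:horizon} reads $\eps+\delta+\eps^2\cI_T\le L^{-C_\sharp}$, where $C_\sharp$ will be chosen last. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$ with $C$ independent of $C_\sharp$. By increasing $C_\sharp$, any quantity that is $\tilde O(\eps+\delta+\eps^2\cI_T)$ can be made smaller than a prescribed negative power of $L$.

An event is called \emph{typical} if its complement has probability at most $e^{-C_2L^2}$, for a large constant $C_2$. We use at most $CN^2T\le Ce^{2L}$ typical events, so their intersection has probability at least $1-e^{-L^2}$.

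\subsection{The Initial Condition and the Pre-Limit Equations}

Each function $F=\cC_{\xi_1}\cdots\cC_{\xi_j}B$ is a polynomial in $\mathsf c$ whose coefficients involve derivatives of $\sigma$ up to order $j+1$. By Hoeffding's inequality there is a typical event $\Omega_0$, determined by the initial parameters, on which
\begin{equation}\label{eq:init}
|G^N|\le CL,\qquad |\langle F,\mu^N_0-\mu_0\rangle|+|\langle F,v^N_0-v_0\rangle|\le CL\sqrt h
\end{equation}
for all such $F$ with $0\le j\le m$. On $\Omega_0$, Proposition \ref{prop:ref} applies to $\bar Z=\bar Z(\eps,Z^N_0)$, since $|Z^N_0|\lesssim\delta$.

Let $K_k=\langle B,\mu^N_k\rangle$, $A_k=\langle B,v^N_k\rangle$, $E_k=Q_k-V^{g_k}$ and
\[
d_k=|Z_k-Z^{(0)}_{t_k}|+\max_i\big(|\theta^i_k-\theta^i_0|+|\omega^i_k-\omega^i_0|\big).
\]
For a small constant $c_0$, define the stopping time $\tau=\min\{k:d_k>c_0\rho\}\wedge NT$ on $\Omega_0$, and put $\tau=0$ off $\Omega_0$. On $\Omega_0$ we have $\tau\ge1$.

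For $k<\tau$, the critic output and all outer weights are bounded by $C$, and hence so are $H^P_k$ and $H^Q_k$. Since $Q_k(\xi)=\eps^{-1}\langle\phi_\xi,v^N_k\rangle$ and $N^{\beta-2}=\eps h$, Taylor's formula applied to \eqref{eq:alg} gives
\begin{equation}\label{eq:step}
\begin{aligned}
P_{k+1}-P_k&=h\zeta_kK_kH^P_k+O(\eps h^2\zeta_k^2),\\
Q_{k+1}-Q_k&=h\alpha_kA_kH^Q_k+O(\eps h^2\alpha_k^2).
\end{aligned}
\end{equation}
In one step, the outputs, the units and the kernels therefore change by $O(h\alpha_k)$, and $P_k$ and $V^{g_k}$ change by $O(h\zeta_k)$. In particular, on $\Omega_0$ we have $d_k\le2c_0\rho$ for $k\le\tau$. If $c_0$ is small, then \eqref{eq:init} gives
\begin{equation}\label{eq:close}
|K_k-K|+|A_k-A|\le\rho,\qquad |A_k^{-1}|\le C\qquad(k\le\tau).
\end{equation}

Define the sampling errors
\[
\fn^P_k=H^P_k-S(t_k,P_k)Q_k,\qquad \fn^Q_k=H^Q_k+M(t_k,P_k)E_k .
\]
Let $Z_t$, $\theta^i_t$, $\omega^i_t$ be the piecewise linear interpolations of the iterates, and let $Y_t=(P_t,Q_t-V(t,P_t))$. Put $K_t=K_k$ and $A_t=A_k$ on $[t_k,t_{k+1})$. By \eqref{eq:step} and Lemma \ref{lem:reg}, on $[0,t_\tau]$ we have $\dot Y=\cF(t,Y;K_t,A_t)+(\mathsf r^P,\mathsf r^E)$, where on $(t_k,t_{k+1})$
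\begin{equation}\label{eq:r}
\begin{aligned}
\mathsf r^P_t&=\zeta_kK_k\fn^P_k+\tilde O(h\alpha_k\zeta_k),\\
\mathsf r^E_t&=\alpha_kA_k\fn^Q_k-\zeta_k\,\partial_PV(t_k,P_k)K_k\fn^P_k+\tilde O(h\alpha_k^2).
\end{aligned}
\end{equation}
In the same way,
\begin{equation}\label{eq:units}
\begin{aligned}
\dot\theta^i_t&=\eps X(\theta^i_t)u^P(t,Z_t)+\eps\mathsf s^{P,i}_t,&\mathsf s^{P,i}_t&=\zeta_kX(\theta^i_k)\fn^P_k+\tilde O(h\alpha_k\zeta_k),\\
\dot\omega^i_t&=\eps X(\omega^i_t)u^Q(t,Z_t)+\eps\mathsf s^{Q,i}_t,&\mathsf s^{Q,i}_t&=\alpha_kX(\omega^i_k)\fn^Q_k+\tilde O(h\alpha_k^2).
\end{aligned}
\end{equation}

\subsection{Analysis of the Sampling Errors}

Let $\mathcal G_k$ be the $\sigma$-field generated by the initial parameters and the two chains up to step $k$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:avg}
Fix $n\le NT$ and let $\fn$ be $\fn^P$ or $\fn^Q$. Let $(\Psi_k)_{k<n}$ be adapted matrices of bounded dimension, and let $a_k$ be deterministic. Suppose that $|\Psi_k|\le a_k$ when $k<\tau$, and that $|\Psi_{k+1}-\Psi_k|\le Ch\alpha_ka_k$ when $k+1<\tau\wedge n$. Then, on a typical event,
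\[
\mathbf 1_{\{n\le\tau\}}\Big|\sum_{k<n}\Psi_k\fn_k\Big|\lesssim\Big(\sum_{k<n}a_k^2\Big)^{1/2}+\sum_{k<n}h\alpha_ka_k .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
On an intersection of $O(N^2T)$ typical events, for all $t\le t_\tau$ and all $i$,
\[
|\hat p_t|+\Big|\int_0^t\mathsf s^{P,i}\Big|\lesssim\sqrt h,\qquad
|\hat e_t|\lesssim\sqrt{h\alpha_t},\qquad
\Big|\int_0^t\mathsf s^{Q,i}\Big|\lesssim\sqrt h\Big(1+\int_0^t\alpha_s^2\,ds\Big).
\]
Here $\hat p,\hat e$ are built from \eqref{eq:r} as in Lemma \ref{lem:compare}.
\end{lemma}

\begin{proof}
Within step $k$ each quantity changes by $\tilde O(h\alpha_k)$, apart from the damping of $\hat e$. So it suffices to take $t=t_n$.

For the first bound, apply Lemma \ref{lem:avg} to $\Psi_k=h\zeta_kK_k$ and $\Psi_k=h\zeta_kX(\theta^i_k)$, with $a_k=Ch\zeta_k$. We have $\sum a_k^2\le Ch$ and $\sum h\alpha_ka_k\le Ch\ell_T$. For the third, take $\Psi_k=h\alpha_kX(\omega^i_k)$ and $a_k=Ch\alpha_k$. This gives $\sqrt{\cI_t}+\cI_t\le2\sqrt h(1+\int_0^t\alpha_s^2ds)$.

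For the second, let $b_k=\int_{t_k}^{t_{k+1}}\exp(-\int_s^{t_n}\alpha)\,ds$. Then $b_k\le h$ and $b_{k+1}/b_k=1+O(h\alpha_k)$. Apply the lemma to the two noise terms of $\mathsf r^E$, multiplied by $b_k$, with $a_k=Cb_k\alpha_k$. Lemma \ref{lem:scalar}, with $C_0=C_1=0$ and $\vartheta=\kappa$, gives
\[
\sum_{k<n}(a_k^2+h\alpha_ka_k)\le Ch\int_0^{t_n}\exp\Big(-\int_s^{t_n}\alpha\Big)\alpha_s^2\,ds\lesssim h\alpha_n .
\]
In every case, the $\tilde O$ terms of \eqref{eq:r} and \eqref{eq:units} contribute $\tilde O(\sum h\alpha_ka_k)$.
\end{proof}

\subsection{Analysis of the Kernels and of the Network Outputs}

We work on $\Omega_0$ and the events of Lemma \ref{lem:noise}. In \eqref{eq:psi} take
\[
\Theta=\sqrt h+\eps^{m+1},\qquad \Theta'=\sqrt h .
\]

\begin{proposition}\label{prop:track}
For $t\le t_\tau$, we have $|P_t-\bar P_t|\lesssim\Theta$ and $|E_t-\bar E_t|\lesssim\psi_t$.
\end{proposition}

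\begin{proof}
Put $D=\sup_{t\le t_\tau}(|P_t-\bar P_t|/\Theta+|E_t-\bar E_t|/\psi_t)$, which is finite. Define comparison units by
\[
\dot{\bar\theta}^i=\eps X(\bar\theta^i)\bar u^P,\qquad \dot{\bar\omega}^i=\eps X(\bar\omega^i)\bar u^Q,\qquad \bar\theta^i_0=\theta^i_0,\quad\bar\omega^i_0=\omega^i_0 .
\]
By \eqref{eq:refbound}, $\eps\int_0^T|\bar u|\lesssim\eps$, so we may assume that this quantity is at most one. As $\sigma$ is bounded, the outer weights of the comparison units stay bounded. On that region $X$ and $B$ are bounded and Lipschitz.

Iterate the identity
\[
F(\bar\omega^i_t)=F(\omega^i_0)+\eps\sum_\xi\int_0^t\bar u^Q_s(\xi)(\cC_\xi F)(\bar\omega^i_s)\,ds
\]
$m+1$ times, starting from $F=B$. This uses $\sigma\in C_b^{m+2}$. Averaging over $i$ and using \eqref{eq:init}, we obtain
\begin{equation}\label{eq:chen}
\frac1N\sum_iB(\bar\omega^i_t)=\mathsf K^\eps_t[v^N_0,\bar u^Q]+\tilde O(\eps^{m+1})=\bar A_t+\tilde O(\Theta).
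\end{equation}
This argument is pathwise, so it does not matter that $\bar u$ depends on the initialization. Likewise $N^{-1}\sum_iB(\bar\theta^i_t)=\bar K_t+\tilde O(\Theta)$.

Since $|\bar E|\lesssim\chi$, Lemma \ref{lem:reg} gives
\[
|u^P(t,Z_t)-\bar u^P_t|\lesssim D\zeta_t\Theta,\qquad
|u^Q(t,Z_t)-\bar u^Q_t|\lesssim\alpha_t\big(|E_t-\bar E_t|+\chi_t|P_t-\bar P_t|\big)\lesssim D\alpha_t\psi_t .
\]
Subtract the equations of the comparison units from \eqref{eq:units}. Apply Lemma \ref{lem:noise} and Gr\"onwall's inequality, whose exponent is $C\eps\int|\bar u|\le C$. Using $\sqrt h\,\alpha_s^2\le C\alpha_s\psi_s$, we find
\[
|\theta^i_t-\bar\theta^i_t|\lesssim\eps(1+D)\Theta,\qquad
|\omega^i_t-\bar\omega^i_t|\lesssim\eps(1+D)\Big(\sqrt h+\int_0^t\alpha_s\psi_s\,ds\Big).
\]
Now $\psi_s/\chi_s=\Theta+\sqrt{h\alpha_0}(1+s)^{1-3\kappa/2}$. For $s\le t$ this is at most $C\psi_t/\chi_t$, whatever the sign of the exponent. Hence
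\[
\int_0^t\alpha_s\psi_s\,ds=\alpha_0\int_0^t\zeta_s\frac{\psi_s}{\chi_s}\,ds\lesssim\frac{\psi_t}{\chi_t}.
\]
With \eqref{eq:chen} we conclude that
\[
|K_t-\bar K_t|\lesssim(1+\eps D)\Theta,\qquad |A_t-\bar A_t|\lesssim(1+\eps D)\psi_t/\chi_t .
\]

We apply Lemma \ref{lem:compare} on $[0,t_\tau]$, with $\Theta$ and $\Theta'$ multiplied by $L^C(1+\eps D)$. Hypothesis (a) follows from $d_k\le2c_0\rho$, \eqref{eq:refbound} and \eqref{eq:close}. Hypothesis (b) has just been checked, since $Y_0=\bar Y_0$. Hypothesis (c) is Lemma \ref{lem:noise}. The conclusion is $D\lesssim1+\eps D$, and so $D\lesssim1$.
\end{proof}

Together with \eqref{eq:refbound}, the proposition gives, for $k\le\tau$,
\begin{equation}\label{eq:conseq}
|Z_k-Z^{(0)}_{t_k}|\lesssim\eps+\delta,\qquad |E_k|\lesssim\chi_k+\sqrt{h\alpha_k}.
\end{equation}

\subsection{Analysis of the Motion of the Hidden Units}

When $\kappa=0$, the preceding proof bounds the error in a critic unit by $\tilde O(\eps\sqrt h\,t)$ for large $t$. This is not small beyond $t=N^{3/2-\beta}$. The next proposition doubles that exponent.

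\begin{proposition}\label{prop:lazy}
On a further intersection of $O(N^2T)$ typical events, for all $n\le\tau$ and all $i$,
\[
|\theta^i_n-\theta^i_0|+|\omega^i_n-\omega^i_0|\lesssim\eps+\eps^2\cI_T .
\]
\end{proposition}

\begin{proof}
Summing \eqref{eq:alg} gives $|\theta^i_n-\theta^i_0|\le C\eps\ell_T$.

For the critic, fix $i$ and put $U_k=X(\omega^i_k)A_k^{-1}$, which is bounded by \eqref{eq:close}. Solve \eqref{eq:step} for $h\alpha_kH^Q_k$ and insert the result in \eqref{eq:alg}. Since $Q_{k+1}-Q_k=E_{k+1}-E_k+O(h\zeta_k)$ and $\sum_kh^2\alpha_k^2\le C\cI_T$,
\[
\omega^i_n-\omega^i_0=\eps\sum_{k<n}U_k(E_{k+1}-E_k)+O(\eps\ell_T+\eps^2\cI_T).
\]
Summation by parts gives
\[
\sum_{k<n}U_k(E_{k+1}-E_k)=O(1)-\sum_{k<n}(U_{k+1}-U_k)E_{k+1}.
\]
By Taylor's formula, $U_{k+1}-U_k=\eps h\alpha_k\sum_\xi U'_{k,\xi}H^Q_k(\xi)+O(\eps^2h^2\alpha_k^2)$, where
\[
U'_{k,\xi}=(\cC_\xi X)(\omega^i_k)A_k^{-1}-U_k\langle\cC_\xi B,v^N_k\rangle A_k^{-1}.
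\]
Because $\sigma\in C_b^3$, these matrices are bounded and have increments $O(h\alpha_k)$. The same is true of $E_k$. Let $\Psi_k$ be the matrix with columns $h\alpha_kU'_{k,\xi}E_k$. Then
\[
\sum_{k<n}(U_{k+1}-U_k)E_{k+1}=\eps\sum_{k<n}\Psi_k\fn^Q_k-\eps\sum_{k<n}\Psi_kM(t_k,P_k)E_k+O(\eps\cI_T).
\]
Lemma \ref{lem:avg}, with $a_k=Ch\alpha_k$, bounds the first sum on the right by $\tilde O(\sqrt{\cI_T}+\cI_T)$. The second sum is quadratic in the Bellman error, so \eqref{eq:conseq} gives
\[
\Big|\sum_{k<n}\Psi_kM(t_k,P_k)E_k\Big|\lesssim\sum_{k<n}h\alpha_k(\chi_k^2+h\alpha_k)\le C(1+\cI_T).
\]
Combining these bounds proves the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is contained in Proposition \ref{prop:ref}. For (ii), work on the intersection of all the typical events above. By \eqref{eq:conseq} and Proposition \ref{prop:lazy},
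\[
d_\tau\lesssim\eps+\delta+\eps^2\cI_T .
\]
If $C_\sharp$ is large, then $d_\tau<c_0\rho$, and hence $\tau=NT$. Now \eqref{eq:conseq} gives \eqref{eq:bellman}. Proposition \ref{prop:track} and $|Z^N_t-Z_t|\le Ch$ give
\[
\sup_{t\le T}|Z^N_t-\bar Z_t(\eps,\delta G^N)|\lesssim\sqrt h+\eps^{m+1}.
\]
Insert \eqref{eq:taylor} with $z=\delta G^N$. Its mixed term is $\eps|z|\lesssim\eps\delta=\sqrt h$, and \eqref{eq:main} follows. Since the softmax is Lipschitz, the last assertion of Proposition \ref{prop:ref} gives (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\kappa=0$, then $L=O(\log N)$ and $\int_0^{T}\alpha_t^2dt=\alpha_0^2T$. If $\kappa\ge1/2$, then $L=O(N^c)$ and $\int_0^T\alpha_t^2dt\le\alpha_0^2L$. So \eqref{eq:horizon} holds for large $N$ when $C$ is large and $c$ is small.

Take $m'=1$. When $n=1$, move the term $\eps Z^{(1)}$ to the remainder using (i). The remainder divided by $\delta$ is then $\tilde O(\eps+\delta+\eps^n/\delta)$. The ratio $\eps^n/\delta=N^{(n+1)\beta-n-1/2}$ is a negative power of $N$, which proves the first claim, and also its analogue for the policy.

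The policy is bounded and $|G^N|\le C\sqrt N$ always. The exceptional event therefore contributes $\tilde O(Ne^{-L^2})$ to the second moment of the rescaled remainder. The formulas for the mean and covariance follow from Cauchy--Schwarz and (i), after decreasing $c$.
\end{proof}

\begin{remark}\label{rem:fixed}
If the constants may depend on $T$, Theorem \ref{thm:main} holds on $[0,T]$ without Assumption \ref{as:pd}. That assumption was needed only for Proposition \ref{prop:limit}, Lemma \ref{lem:linear} and Proposition \ref{prop:lazy}. On a fixed interval the first two follow from Gr\"onwall's inequality, and the third from summing \eqref{eq:alg}.
\end{remark}

\section{Optimality of the Remainder and of the Horizon}\label{sec:sharp}

\subsection{Proof of Theorem \ref{thm:sharp}(a)}

Take $T=1$ and $n=\lfloor t_*N\rfloor$ for a small constant $t_*>0$. Condition on initial parameters in $\Omega_0$. For large $N$, induction with \eqref{eq:step} shows that along every sample path, for $k\le n$, we have $|Z_k|\le Ct_*\le1$ and every unit has moved by $O(\eps)$. In particular $A_k$ and $A_k^{-1}$ are bounded. Let $\fm_{k+1}$ be the critic's martingale increments from \eqref{eq:m}, and put
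\[
\mathcal M=h\sum_{k<n}\alpha_kA_k\fm_{k+1}.
\]

We first show that $\mathcal M$ fluctuates on the scale $\sqrt h$. Choose $\xi^*=(x^*,a^*)$ with $r(\xi^*)\ne0$, and $\xi^\circ$ with $p(x^*|\xi^\circ)>0$. If $Z_k=0$, then $g_k=\mathsf u$, and the $\xi^*$-coordinate of $\fm_{k+1}$ is
\[
r(\xi^*)\big(y(\xi_{k+1})-\PP^{\mathsf u}y(\xi_k)\big),\qquad\text{where }\ y-\PP^{\mathsf u}y=\mathbf 1_{\{\xi^*\}}-\pi^{\mathsf u}(\xi^*).
\]
Away from $\xi^*$ we have $y<\PP^{\mathsf u}y$, so $y$ attains its maximum only at $\xi^*$. As $|\cA|\ge2$, it follows that $y(\xi^*)>\PP^{\mathsf u}y(\xi^\circ)$. By continuity in $Z_k$, if $t_*$ is small then $|\fm_{k+1}|\ge c$ whenever $(\xi_k,\xi_{k+1})=(\xi^\circ,\xi^*)$. This transition has probability at least $c$ for $k\ge n_0$, because $\PP^{g_j}\ge c\,\PP^{\mathsf u}$ for $j\le N$.

Hence $\mathbb E|\mathcal M|^2\ge ch$, while Burkholder's inequality gives $\mathbb E|\mathcal M|^4\le Ch^2$. For any vector $b$ we have $\mathbb E|\mathcal M-b|^2=\mathbb E|\mathcal M|^2+|b|^2$ and $\mathbb E|\mathcal M-b|^4\le C(h+|b|^2)^2$. The Paley--Zygmund inequality yields $c_1>0$ with
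\begin{equation}\label{eq:pz}
\Pr\big(|\mathcal M-b|\ge c_1\sqrt h\big)\ge c_1\qquad\text{for every }b .
\end{equation}

We now show that a good predictor of $(Z_k)$ would predict $\mathcal M$. Let $\Delta=\max_{k\le n}|Z_k-\hat Z_k|$. Projecting $\hat Z_k$ onto the unit ball does not increase $\Delta$, so assume $|\hat Z_k|\le1$. Define
\[
\hat\omega^i_{k+1}=\hat\omega^i_k+\eps hX(\hat\omega^i_k)u^Q(t_k,\hat Z_k),\qquad \hat\omega^i_0=\omega^i_0,\qquad \hat A_k=\frac1N\sum_iB(\hat\omega^i_k).
\]
On the event used in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:noise} and Gr\"onwall's inequality give
\[
|A_k-\hat A_k|\le C\eps(\Delta+L^C\sqrt h)=O(\Delta)+o(\sqrt h).
\]
By \eqref{eq:step} and \eqref{eq:abel},
\[
Q_n-Q_0=h\sum_{k<n}A_ku^Q(t_k,Z_k)+\mathcal M+\tilde O(h).
\]
Therefore $|\mathcal M-b|\le C\Delta+o(\sqrt h)$, where $b=\hat Q_n-Q_0-h\sum_{k<n}\hat A_ku^Q(t_k,\hat Z_k)$ depends only on the initial parameters. The event in question has probability tending to one. Integrating \eqref{eq:pz} over $\Omega_0$ proves (a). \qed

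\subsection{Proof of Theorem \ref{thm:sharp}(b)}

Let $\cX=\{0\}$, let $\cA$ be the standard basis of $\R^3$, and let $r=(1,1,0)$. Take $\sigma=\tanh$, and let all initial coordinates be independent and uniform on $[-1,1]$. Then $K=A=k_0I$ with $k_0>0$, and $G^N$ has a nondegenerate Gaussian limit. With subscripts denoting actions, the limit equations are
\[
\dot P_a=k_0\zeta\,(g_aQ_a-f_a\,g\cdot Q),\qquad \dot Q_a=k_0\alpha\,g_a(r_a+\gamma\,g\cdot Q-Q_a).
\]
Their solution $Z^{(0)}$ is symmetric in the first two actions. Moreover $\cJ=f\cdot r$ and $V_1-V_3=1$.

Put $y=P^{(0)}_1-P^{(0)}_3$. By \eqref{eq:pgflow},
\[
\frac{dy}{d\ell}=3k_0f_1f_3+O(\ell^{-2}),\qquad f_1f_3=\frac{e^y}{(2e^y+1)^2}.
\]
Subtracting the integral of the error term gives an increasing function $\tilde y$ with $|y-\tilde y|\le C$. So $y$ is bounded below, $f_1$ and $g_1$ are at least $c$, and $f_1f_3\asymp e^{-\tilde y}$. Thus $de^{\tilde y}/d\ell\asymp1$, and $e^y\asymp\ell$.

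The linearized equations preserve perturbations of $(P,Q)$ of the form $((p,-p,0),(q,-q,0))$. Such a perturbation changes $f_1$ by $f_1p$ and leaves $g\cdot Q$ unchanged, to first order. Hence
\begin{align*}
\dot p&=k_0\zeta\big[g_1q+f_1p\big((1-\eta)Q_1-g\cdot Q\big)\big]=\big(\tfrac13\dot y+O(\zeta\ell^{-2})\big)p+k_0\zeta g_1q,\\
\dot q&=k_0\alpha\big[-g_1q+(1-\eta)f_1p\,(r_1+\gamma\,g\cdot Q-Q_1)\big]=-k_0\alpha g_1q+O(\ell^C\zeta|p|).
\end{align*}
Here we used $Q_1-g\cdot Q=g_3(Q_1-Q_3)$ and the bound on $E^{(0)}$ in Proposition \ref{prop:limit}.

Start from $(p,q)=(1,0)$ at a time $t_*$, and put $\tilde p_t=p_te^{-(y_t-y_{t_*})/3}$. As long as $|\tilde p|\le2$ we have $|p|\le C\ell^{1/3}$, so Lemma \ref{lem:scalar} gives $|q|\le\ell^C\chi$. Then
\[
\Big|\frac{d\tilde p}{dt}\Big|\le C\zeta(\ell^{-2}+\ell^C\chi),
\]
with constants independent of $t_*$. The right side is integrable. For a large fixed $t_*$ we conclude that $\tilde p_t\in[1/2,3/2]$ for all $t\ge t_*$, so $p_t\asymp\ell_t^{1/3}$. Solving the linear system backwards to time zero gives a fixed vector $z$ for which the first coordinate of $\varphi^{(1)}_t(z)$ is $f_1p_t\ge c\,\ell_t^{1/3}$. This proves the first claim.

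If $N^{3/2-3\beta}\log T_N\to\infty$, then $N^{1/2-\beta}\ell_{T_N}^{1/3}\to\infty$. The first coordinate of the policy expansion at time $T_N$ is then a polynomial in $G^N$ of degree at most $m'$ whose coefficient vector has norm tending to infinity. Divide it by that norm. Every subsequence has a further subsequence along which the normalized polynomials converge to a nonzero polynomial, and a nonzero polynomial of a nondegenerate Gaussian vector is almost surely nonzero. So the expansion diverges in probability, while $f^N_{T_N}$ is bounded. \qed

\section{Conclusion}

The bias--variance expansion of the neural actor-critic algorithm describes far more than the initial phase of training. It holds for more than $N^2$ steps with a constant critic rate, and for $\exp(N^c)$ steps when that rate decays with exponent $\kappa\in[1/2,1)$. Its accuracy is limited only by the sampling noise, up to powers of $\log(NT)$.

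Two questions remain open. The first is what happens for a constant critic rate beyond time $N^{3-2\beta}$, where the second-order drift may change the critic's kernel by an amount of order one. The second is whether a long-horizon expansion exists at $\beta=1$, where the kernels move from the start.

\appendix
\section{Averaging over the Sampling Chains}\label{app}

We prove Lemma \ref{lem:avg} by the Poisson equation method \cite{BMP}, which is also used in \cite{WS,LSW,GSS}.

Consider the critic chain and write $\PP_k=\PP^{g_k}$. Define the vector-valued functions
\[
H_k(\xi,\xi')=\big(r(\xi)+\gamma Q_k(\xi')-Q_k(\xi)\big)e_\xi,\qquad
\bar H_k(\xi)=\sum_{\xi'}\PP_k(\xi,\xi')H_k(\xi,\xi'),
\]
and $y_k(\xi)=\sum_{\xi'}R(t_k,P_k)(\xi,\xi')\bar H_k(\xi')$. They are $\mathcal G_k$-measurable. The mean of $\bar H_k$ under $\pi^{g_k}$ is $-M(t_k,P_k)E_k$, so Lemma \ref{lem:reg}(b) gives
\[
y_k-\PP_ky_k=\bar H_k+M(t_k,P_k)E_k .
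\]
The sequence
\begin{equation}\label{eq:m}
\fm_{k+1}=H_k(\xi_k,\xi_{k+1})-\bar H_k(\xi_k)+y_k(\xi_{k+1})-\PP_ky_k(\xi_k)
\end{equation}
satisfies $\mathbb E[\fm_{k+1}\mid\mathcal G_k]=0$, and
\[
\fn^Q_k=\fm_{k+1}+\big[y_k(\xi_k)-y_{k+1}(\xi_{k+1})\big]+(y_{k+1}-y_k)(\xi_{k+1}).
\]
For $k<\tau$, Lemma \ref{lem:reg}(b) and \eqref{eq:step} show that $|y_k|+|y_{k+1}|+|\fm_{k+1}|\lesssim1$ and $|y_{k+1}-y_k|\lesssim h\alpha_k$. Multiply by $\Psi_k$ and sum the bracketed terms by parts. For $n\le\tau$ this gives
\begin{equation}\label{eq:abel}
\Big|\sum_{k<n}\Psi_k(\fn^Q_k-\fm_{k+1})\Big|\lesssim\max_{k<n}a_k+\sum_{k<n}h\alpha_ka_k .
\end{equation}
The martingale $\sum_{k<n}\mathbf 1_{\{k<\tau\}}\Psi_k\fm_{k+1}$ has increments bounded by the deterministic numbers $L^Ca_k$. By the Azuma--Hoeffding inequality in each coordinate, it is $\tilde O((\sum_{k<n}a_k^2)^{1/2})$ on a typical event. Since $\max_ka_k\le(\sum_ka_k^2)^{1/2}$, the lemma follows for $\fn^Q$.

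For $\fn^P$, use the chain $\tilde\xi_k$, the matrices $\Pi^{g_k}$ and $\tilde R$, and the function
\[
H_k((x,a),\xi')=Q_k(x,a)\Big(e_{(x,a)}-\sum_bf_k(x,b)e_{(x,b)}\Big),
\]
whose stationary mean is $S(t_k,P_k)Q_k$. The rest of the argument is unchanged. \qed

\end{document}
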